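# Rigidity and Classification of Finite-Termination Pencils for Spectral Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spectral step-sizes are reciprocal eigenvalues of a small matrix pencil, designed to return the true eigenvalues whenever the gradient has only $m$ spectral components. We determine all $m\times m$ pencils with this property that are linear in the spectral measure of the gradient. Each is a Petrov–Galerkin projection with a rank-one symbol. This was previously known for symmetric positive semidefinite symbols with a prescribed shift structure, and we remove all three assumptions. We then show that exactness on an interval forces the candidates to be real, simple, and enclosed by the spectrum in every dimension. The resulting delayed sweeps converge $R$-linearly. Within the pseudo-memory window, the pencils that are exact on $(0,\infty)$ form an $m$-dimensional simplex. Long and short limited-memory steepest descent are two of its vertices, and they bracket every candidate of every other member. Finally, a Gu–Du moment selector has a pencil representation exactly when it is a Ritz or shifted harmonic Ritz rule.

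## 1 Introduction

### 1.1 Motivation and problem setting

On a strictly convex quadratic with Hessian $A$, a gradient step acts by
$$g^{k+1}=(I-\alpha_kA)g^k .$$
Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues on which an anchor gradient $g$ has nonzero components, and let $w_i$ be the squared norms of these components. The spectral measure of $g$ and its moments are
$$\mu=\sum_{i=1}^n w_i\delta_{\lambda_i},\qquad h_j=\int x^j\,d\mu=g^\top A^jg .$$
The step-sizes $1/\lambda_1,\dots,1/\lambda_n$ annihilate $g$.

A common design principle is to compute $m$ candidates $\theta_1,\dots,\theta_m$ that equal the eigenvalues when $n=m$, and then to use their reciprocals in any dimension. The candidates usually come from an $m\times m$ pencil whose entries are integrals against $\mu$. This paper asks how much freedom that principle leaves.

### 1.2 Spectral pencils and related work

*Candidate construction.* The principle underlies the Barzilai–Borwein steps [1], Yuan's step [2], the step of Huang, Dai and Liu (HDL) [3], and limited-memory steepest descent (LMSD) [4, 5]. For $m=1$, families between the two Barzilai–Borwein steps are studied in [6, 7]. Yang and Yuan [8] prove unconditional $R$-linear convergence for LMSD with any fixed positive spectral weight. All of their pencils are symmetric definite.

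Zhou, Gu and Yuan [9] organize these constructions by a matrix-valued symbol. Their general HDL class requires only a singular symbol, and their narrow class uses only the window $h_0,\dots,h_{2m}$. They prove that a symmetric positive semidefinite symbol with universal exact recovery has rank one [9, Proposition 2.3]. That result leaves out nonsymmetric symbols, including that of the HDL step itself. They also define a class of Gu–Du moment selectors and give a one-node selector with no pencil representation. For $m\ge2$ they claim no separation between the two classes [9, Example 2.6].

*Algebraic background.* Exact recovery makes a determinant split into linear factors, as in property L of Motzkin and Taussky [10]. Such a splitting is restrictive for Hermitian matrices and much weaker in general. Our rigidity proof is an elementary use of the correspondence between determinantal representations and divisor classes [11].

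Reality of the candidates is classical when the trial and test spaces coincide. When one of them consists of all polynomials of degree below $m$, it follows from the theory of biorthogonal polynomials [12]. We treat two arbitrary Chebyshev systems, using the sign-variation theorem of Gantmacher and Krein [13] and averaging over projections as in [14].

The preceding results suggest two questions:

1. Which pencils recover every $m$-point spectrum, and how do they behave on larger problems?
2. Which of them use only the pseudo-memory window, and which are Gu–Du selectors?

### 1.3 Contributions

1. *Rigidity without positivity.* Every pencil that recovers an open set of $m$-point measures has the form $\int(x-\theta)u(x)v(x)^\top d\mu$. Both rank one and the factor $x-\theta$ are conclusions.

2. *Consequences in every dimension.* A pencil that recovers all $m$-point measures on an interval has real simple candidates inside the spectral interval for every larger measure there. Its delayed sweeps converge $R$-linearly. This extends the convergence conclusion of [8] to nonsymmetric pencils.

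3. *Classification in the pseudo-memory window.* The exact pencils form a simplex. The long/short discrepancy, used in [9] as an uncertainty estimate, equals the length of the range of a candidate over this simplex.

4. *Separation of pencils and selectors.* The simplex meets the Gu–Du class in one curve. Neither family contains the other for any $m\ge2$.

### 1.4 Organization

Section 2 states the rigidity theorem, and Section 3 gives its consequences for general quadratics. Section 4 classifies the narrow pencils. Section 5 treats the selectors, and Section 6 concludes. Proofs are in Appendices A–D. Arithmetic is exact throughout.

## 2 Rigidity of Exact Pencils

Fix $m\ge2$ and a nondegenerate interval $\Omega\subseteq(0,\infty)$. Write $\mathcal P_d$ for the real polynomials of degree at most $d$, and put $z(x)=(1,x,\dots,x^{m-1})^\top$.

**Definition 2.1 (Moment pencil).** A *moment pencil* is a pair $P_0,P_1$ of real rational $m\times m$ matrices without poles on $\Omega$. Its *candidates* at $\mu$ are the roots of
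$$\chi_\mu(\theta)=\det\int\bigl(P_1(x)-\theta P_0(x)\bigr)\,d\mu(x).$$
The pencil *recovers* $\mu=\sum_{i=1}^m t_i\delta_{x_i}$ if $\chi_\mu$ is a nonzero multiple of $\prod_i(x_i-\theta)$. It is

- *generically exact* if it recovers $\mu$ for all $(x,t)$ in some nonempty open subset of $\Omega^m\times(0,\infty)^m$;
- *exact on $\Omega$* if it does so for all distinct nodes in $\Omega$ and all positive weights.

Two pencils are *equivalent* if they differ by constant nonsingular left and right factors and possibly a transposition.

An HDL construction of [9] gives a moment pencil with $P_1=xP_0$, where $P_0$ is its effective symbol. The step-sizes in the history window are treated as fixed parameters.

A vector function $u=(u_1,\dots,u_m)^\top$ is a *Chebyshev system* on $\Omega$ if $\det[u(x_1),\dots,u(x_m)]\neq0$ for all distinct $x_i\in\Omega$.

**Theorem 2.1 (Rigidity).** *A moment pencil is generically exact if and only if*
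$$P_0(x)=u(x)v(x)^\top,\qquad P_1(x)=xP_0(x),\tag{2.1}$$
*where $u$ and $v$ are rational vectors without poles on $\Omega$, each with linearly independent components. It is exact on $\Omega$ if and only if, in addition, $u$ and $v$ are Chebyshev systems on $\Omega$.*

Let $L$ and $R$ have columns $u_p(A)g$ and $v_p(A)g$. Then (2.1) is the Petrov–Galerkin pencil $L^\top AR-\theta L^\top R$. In particular, every generically exact member of the general HDL class lies in its rank-one subclass.

The main step is the following algebraic statement.

**Proposition 2.2 (Split determinants force rank one).** *Let $P$ be an $m\times m$ matrix over $\mathbb R(x)$ such that*
$$\det\sum_{i=1}^m t_iP(x_i)=c(x_1,\dots,x_m)\,t_1\cdots t_m,\qquad c\not\equiv0.\tag{2.2}$$
*Then $P$ has rank one over $\mathbb R(x)$.*

Both results are proved in Appendix A.

**Example 2.1 (One set of nodes is insufficient).** The matrix
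$$\begin{pmatrix}t_1&t_3&0\\0&t_2&t_1\\0&0&t_3\end{pmatrix}$$
has determinant $t_1t_2t_3$, although the coefficient of $t_1$ has rank two. Thus (2.2) at a single tuple of nodes does not imply rank one. The proof uses $m+1$ generic nodes and the symmetry among them.

## 3 Real Candidates and Convergence

Exactness concerns only measures with $m$ atoms. It nevertheless controls the candidates for all larger measures.

**Theorem 3.1 (Real and simple candidates).** *Let the pencil be exact on $\Omega$, and let $\mu$ have $n>m$ atoms $\lambda_1<\dots<\lambda_n$ in $\Omega$. Then $\chi_\mu$ has $m$ distinct real roots, all in $(\lambda_1,\lambda_n)$.*

**Remark 3.1 (Role of the pencil structure).** The proof shows that $\chi_\mu$ is, up to sign, a positive combination of the polynomials $\prod_{i\in S}(\lambda_i-\theta)$ with $|S|=m$. This alone does not give real roots. For instance,
$$(1-\theta)(2-\theta)+(3-\theta)(4-\theta)=2\theta^2-10\theta+14$$
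has none.

Now consider sweeps of $m$ gradient steps. Let $g^{(j)}$ be the gradient at the start of sweep $j$, and fix a delay $D\ge0$.

- The first $D$ sweeps use arbitrary step-sizes in $[1/\lambda_{\max}(A),1/\lambda_{\min}(A)]$.
- Sweep $j\ge D$ uses the reciprocal candidates of an anchor $g^{(\nu)}$ with $j-D\le\nu\le j$.
- If that anchor has at most $m$ active eigenvalues, the sweep uses their reciprocals and the method terminates, as in [8].

LMSD corresponds to $\nu=j-1$.

**Corollary 3.2 ($R$-linear convergence).** *Let the pencil be exact on an interval containing the spectrum of $A$, and let $\kappa$ be the condition number of $A$. For each $\rho$ with $(1-1/\kappa)^m<\rho<1$, there is a constant $C$ such that*
$$\|g^{(j)}\|\le C\rho^j\|g^{(0)}\|,\qquad j\ge0 .$$
*The constant depends only on the spectrum, the pencil, $D$ and $\rho$.*

The proofs are in Appendix B.

## 4 Classification in the Pseudo-Memory Window

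### 4.1 The simplex of exact pencils

The pseudo-memory realization in [9] supplies $h_0,\dots,h_{2m}$. A pencil is *windowed* if the entries of $P_0$ and $P_1$ lie in $\mathcal P_{2m}$. In this section $\Omega=(0,\infty)$, so that a rule must work without spectral bounds.

Let
$$\mathcal S_m=\Bigl\{\omega\in\mathbb R^{m+1}:\omega_j\ge0,\ \sum_{j=0}^m\omega_j=1\Bigr\},$$
with vertices $\mathbf e_0,\dots,\mathbf e_m$. Define
$$\ell_\omega\Bigl(\sum_{j=0}^mp_jx^j\Bigr)=\sum_{j=0}^m(-1)^j\omega_jp_j .$$
The *$\omega$-pencil* is (2.1) with $v=z$ and with $u$ a basis of $\ker\ell_\omega\subset\mathcal P_m$.

We identify polynomials with their coefficient vectors and put
$$H=[h_{i+j}]_{i,j=0}^m,\qquad J=\operatorname{diag}\bigl((-1)^j\bigr)_{j=0}^m .$$

**Theorem 4.1 (Classification).** *A windowed pencil is exact on $(0,\infty)$ if and only if it is equivalent to an $\omega$-pencil with $\omega\in\mathcal S_m$. If $\mu$ has more than $m$ atoms, its candidates are the roots of*
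$$\pi_\omega=H^{-1}J\omega.\tag{4.1}$$
*In particular, different points of $\mathcal S_m$ give different candidate sets.*

**Example 4.1 (Known constructions).** The vertices $\mathbf e_m$ and $\mathbf e_0$ give long and short LMSD. The curve $\omega_j\propto\tau^j$, $0\le\tau<\infty$, gives the symbols $(x+\tau)zz^\top$. Their candidates are the harmonic Ritz values with shift $-\tau$ [15]. Mean LMSD has $\tau=1$ and is the barycenter of the simplex.

The HDL step has $m=2$ and $u=(1,(1-\alpha x)^2)^\top$, where $\alpha>0$ is an earlier step-size [9, Example 2.4]. This corresponds to $\omega\propto(0,-1,2/\alpha)$, outside the simplex. Recovery fails precisely when the two nodes sum to $2/\alpha$.

### 4.2 Long and short LMSD as extreme rules

Write $\theta_1(\omega)<\dots<\theta_m(\omega)$ for the candidates. Put $\theta_i^{\rm L}=\theta_i(\mathbf e_m)$ and $\theta_i^{\rm S}=\theta_i(\mathbf e_0)$.

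**Theorem 4.2 (Sharp bracketing).** *If $\mu$ has more than $m$ atoms, then*
$$\{\theta_i(\omega):\omega\in\mathcal S_m\}=[\theta_i^{\rm L},\theta_i^{\rm S}],\qquad i=1,\dots,m.\tag{4.2}$$
*These intervals are pairwise disjoint. For $\omega\notin\{\mathbf e_0,\mathbf e_m\}$, each candidate is interior to its interval.*

The proofs are in Appendix C. Disjointness is the classical interlacing of Ritz and harmonic Ritz values. The enclosure of the whole simplex is the new part.

Thus the estimator $\theta_i^{\rm S}-\theta_i^{\rm L}$ of [9, Section 4.3] is the largest possible disagreement between two exact windowed pencils. Moreover,
$$\theta_m(\omega)\ge\theta_m^{\rm L}\ge h_1/h_0,$$
so every such pencil has a candidate that passes the admissibility safeguard of [5, 9].

**Example 4.2.** Take $m=2$ and $\mu=\delta_1+\delta_2+\delta_3$. The three vertices give the following candidates.

| Vertex | Test space | Candidate polynomial | Roots |
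|---|---|---|---|
| $\mathbf e_2$ (long) | $\{1,x\}$ | $3x^2-12x+10$ | $1.184,\ 2.816$ |
| $\mathbf e_1$ | $\{1,x^2\}$ | $12x^2-49x+42$ | $1.224,\ 2.859$ |
| $\mathbf e_0$ (short) | $\{x,x^2\}$ | $5x^2-21x+19$ | $1.319,\ 2.881$ |

## 5 Gu–Du Selectors and Their Pencil Representations

A selector imposes $2m$ independent linear conditions on the residuals
$$E_j=h_j-\sum_{i=1}^mt_ia_i^j,\qquad 0\le j\le2m .$$
Let $c\in\mathbb R^{2m+1}$ span the common kernel of these conditions. The selector equations become
$$h_j-sc_j=\sum_{i=1}^mt_ia_i^j,\qquad 0\le j\le2m,\tag{5.1}$$
with one additional real unknown $s$. A solution has distinct real nodes $a_i$. It is *positive* if all nodes and weights are positive. Put $C=[c_{i+j}]_{i,j=0}^m$.

The *data* of $\mu$ consist of $h_0,\dots,h_{2m}$ and, if desired, finitely many further linearly independent integrals against $\mu$. We consider positive measures with more than $m$ atoms.

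A selector is *rational* if, on some nonempty open set of such data, it has a solution for which $\prod_i(x-a_i)$ has coefficients rational in the data. A pencil *represents* the selector if it is regular on such a set and its finite eigenvalues, with multiplicity, are the nodes of a solution. Representation by a pencil of any size, with any rational symbol, implies rationality.

**Theorem 5.1 (Selectors with a pencil).** *The following are equivalent:*

1. *the selector is rational;*
2. $\operatorname{rank}C=1$;
3. *the selector is represented by $P_0=q\,zz^\top$, $P_1=xP_0$, where $q=1$ or $q=x-\tau$ for some $\tau\in\mathbb R$.*

Many selectors that are not rational still give valid step-sizes on every quadratic.

**Proposition 5.2 (Alternating selectors).** *Suppose that $(-1)^jc_j\ge0$ for all $j$. For every $\mu$ on $(0,\infty)$ with more than $m$ atoms, (5.1) has a positive solution whose ordered nodes satisfy $a_i\in[\theta_i^{\rm L},\theta_i^{\rm S}]$.*

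**Corollary 5.3 (Intersection and separation).** *For $\omega\in\mathcal S_m$, the $\omega$-pencil represents a selector if and only if $\omega=\mathbf e_m$ or $\omega_j\propto\tau^j$ for some $\tau\ge0$. Consequently:*

1. *the vertices $\mathbf e_1,\dots,\mathbf e_{m-1}$ are exact pencils that represent no selector;*
2. *the selector that omits only $E_1$ has a positive solution for every $\mu$ with more than $m$ atoms, but has no pencil representation.*

The proofs are in Appendix D.

## 6 Conclusion

For $m\times m$ pencils linear in the spectral measure, exact recovery of $m$-point spectra already imposes a Petrov–Galerkin form. Exactness on an interval also gives real candidates and convergent sweeps in every dimension. In the pseudo-memory window, the remaining freedom is a simplex whose candidates lie between those of long and short LMSD. The compatibility of pencils and selectors studied in [9] occurs only for Ritz and shifted harmonic Ritz rules.

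The classification concerns fixed symbols and pencils of size exactly $m$. It does not compare the practical speed of the rules in the simplex, and we make no claim that the rate in Corollary 3.2 is sharp.

## Appendix A Proofs for Section 2

### A.1 Polynomials with bounded directional degrees

Let $K$ be a field of characteristic zero, and put
$$\mathcal R=K[s_0,\dots,s_m]/(s_0+\dots+s_m).$$
This is a graded polynomial ring in $m$ variables.

For $i\ne j$ and $f$ in the fraction field of $\mathcal R$, substitute $s_i\mapsto s_i+\zeta$ and $s_j\mapsto s_j-\zeta$. Let $\deg_{ij}f$ be the degree of the resulting rational function of $\zeta$. This degree is additive on products, and the degree of a sum is at most the largest degree of its terms. For a vector or matrix, take the maximum over its entries.

We have $\deg_{ij}s_l=1$ for $l\in\{i,j\}$, and $\deg_{ij}s_l=0$ otherwise. In the free coordinates $s_1,\dots,s_m$, the number $\deg_{0j}f$ is the degree of $f$ in $s_j$.

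**Lemma A.1.** *Let $m\ge1$, let $r\in\{0,1\}$, and let $p_0,\dots,p_m$ be nonnegative integers. Suppose that $f\in\mathcal R$ satisfies*
$$\deg_{ij}f\le p_i+p_j+r\qquad(i\ne j).$$
*Then $f$ is a linear combination of monomials $s^\gamma$ with $0\le\gamma_i\le p_i$ and, if $r=1$, their products with a single variable $s_l$.*

*Proof.* Call these monomials allowed. Each of them satisfies the degree hypothesis. We use induction on $m$ and then on $p_0$.

For $m=1$ we have $s_0=-s_1$, and the allowed monomials span all degrees up to $p_0+p_1+r$. Let $m\ge2$. If $p_0=r=0$, the bounds on $\deg_{0j}f$ give the conclusion directly.

Otherwise, reduce $f$ modulo $s_0$. This does not increase $\deg_{ij}$ for $i,j\ge1$. By induction on $m$, there is a combination $f_1$ of allowed monomials in $s_1,\dots,s_m$ such that $f-f_1=s_0f_2$. Then
$$\deg_{0j}f_2\le p_0-1+p_j+r,\qquad \deg_{ij}f_2\le p_i+p_j+r\quad(i,j\ge1).$$
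If $p_0\ge1$, apply the induction on $p_0$ to $f_2$. If $p_0=0$ and $r=1$, then $f_2$ has degree at most $p_j$ in each free variable $s_j$. In both cases $s_0f_2$ is a combination of allowed monomials. ∎

### A.2 Proof of Proposition 2.2

*Step 1: Adding a node.* The function $c$ in (2.2) is symmetric. Put $K=\mathbb R(x_0,\dots,x_m)$, and let $c_i\in K^\times$ be its value at the tuple that omits $x_i$.

Every monomial of degree $m$ in $t_0,\dots,t_m$ omits some variable. Setting the variables to zero one at a time therefore gives
$$\det\sum_{i=0}^mt_iP(x_i)=\sum_{i=0}^mc_i\prod_{j\ne i}t_j .$$
Define $A_i=c_iP(x_i)$, $\Gamma=\prod_ic_i$ and $M(t)=\sum_it_iA_i$. Then
$$\det M(t)=\Gamma F(t),\qquad F(t)=t_0\cdots t_m\sum_{i=0}^m\frac1{t_i}.\tag{A.1}$$

*Step 2: Factoring the adjugate.* Work in the ring $\mathcal R$ over this field $K$. Since $m\ge2$, the $s_i$ are pairwise nonassociate primes. Put
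$$\sigma=s_0\cdots s_m,\qquad N=\sum_iA_i/s_i .$$
Equation (A.1) shows that $N$ is singular. Differentiating (A.1) in $t_i$ and substituting $t=1/s$ gives
$$\operatorname{tr}(A_i\operatorname{adj}N)=-\Gamma s_i^2/\sigma.\tag{A.2}$$
Hence $\operatorname{adj}N$ is nonzero and has rank one.

Write $\operatorname{adj}N=\phi\,ab^\top$, where $a,b\in\mathcal R^m$ are homogeneous and primitive, meaning that the entries of each have no common factor. These vectors are unique up to factors in $K^\times$.

The entries of $\operatorname{adj}N$ lie in $\mathcal R[1/\sigma]$, so primitivity gives $\phi\in\mathcal R[1/\sigma]$. By (A.2), $\phi$ divides a unit of this ring. Thus $\phi$ is a constant times a Laurent monomial in the $s_i$.

Simultaneous permutations of the $x_i$ and the $s_i$ fix $N$. They therefore preserve $a$, $b$ and $\phi$ up to factors in $K^\times$. It follows that all exponents in $\phi$ are equal. After absorbing the constant into $a$, we obtain an integer $e$ with
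$$\operatorname{adj}N=\sigma^{-e-1}ab^\top,\qquad b^\top A_ia=-\Gamma s_i^2\sigma^e.\tag{A.3}$$
The second expression is a polynomial, so $e\ge0$. The degrees $\alpha$ of $a$ and $\beta$ of $b$ satisfy
$$\alpha+\beta=2+e(m+1).\tag{A.4}$$

*Step 3: Directional degrees.* By the same symmetry, the nonnegative integers $k=\deg_{ij}a$ and $k'=\deg_{ij}b$ do not depend on $i,j$.

All entries of $N$ have $\deg_{ij}\le0$, so the same holds for $\operatorname{adj}N$. The right side of (A.2) has $\deg_{ij}=0$. Hence $\deg_{ij}\operatorname{adj}N=0$. Since $\deg_{ij}\sigma=2$, (A.3) yields
$$k+k'=2e+2 .$$
In particular, $k$ and $k'$ have the same parity.

*Step 4: The even case is impossible.* Suppose that $k=2p$ and $k'=2p'$, so that $p+p'=e+1$. Lemma A.1 with $r=0$ gives homogeneous polynomial vectors $\tilde a(t)$ and $\tilde b(t)$ with
$$a/\sigma^p=\tilde a(1/s),\qquad b/\sigma^{p'}=\tilde b(1/s).$$
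By (A.4), their degrees sum to $(e+1)(m+1)-\alpha-\beta=m-1$. Every entry of
$$\operatorname{adj}M(t)-\tilde a(t)\tilde b(t)^\top$$
is thus a form of degree $m-1$ that vanishes under the substitution $t=1/s$.

In the Laurent ring $K[t_0^{\pm1},\dots,t_m^{\pm1}]$, the kernel of this substitution is generated by $F$. No $t_i$ divides $F$, so $F$ divides each entry in $K[t]$. As $\deg F=m$, every entry is zero.

It follows that $\operatorname{adj}M(t)$ has rank one over $K(t)$. This is impossible, because $M(t)$ is invertible and $m\ge2$.

*Step 5: The odd case gives rank one.* We now have $k=2p+1$ and $k'=2p'+1$, with $p+p'=e$. Apply Lemma A.1 with $r=1$ to the entries of $a$.

The allowed monomials that survive modulo $s_0$ have degree at most $1+pm$. Since $a$ is primitive, it is nonzero modulo $s_0$. Hence $\alpha\le1+pm$, and likewise $\beta\le1+p'm$. Comparison with (A.4) gives
$$2+e(m+1)\le2+em .$$
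Therefore $e=p=p'=0$ and $\alpha=\beta=1$.

The vector $a$ is now a linear map from the $m$-dimensional space $\{s\in K^{m+1}:\sum_is_i=0\}$ to $K^m$. It is injective because $b^\top A_ia=-\Gamma s_i^2$ for all $i$. It is therefore bijective.

Finally, $Na=0$ reads $\sum_iA_ia/s_i=0$. Only the $i$th term can have a pole along $s_i$, so $s_i$ divides $A_ia$. Thus $A_ia=s_iy_i$ for a constant vector $y_i\in K^m$. Since $a$ is onto, $A_i$ has rank at most one. So does $P$, and $P\ne0$ by (2.2). ∎

### A.3 Proof of Theorem 2.1

Assume generic exactness, and put $d(x,t)=\det\sum_it_iP_0(x_i)$. Comparing leading coefficients in $\theta$ gives
$$\det\sum_{i=1}^mt_i\bigl(P_1(x_i)-\theta P_0(x_i)\bigr)=d(x,t)\prod_{i=1}^m(x_i-\theta),\qquad d\not\equiv0.\tag{A.5}$$
This holds on an open set and hence as a rational identity.

At $t_m=0$, neither the left side nor $d$ depends on $x_m$. Differentiation in $x_m$ shows that $d$ vanishes there. By symmetry and homogeneity, $d=c(x)t_1\cdots t_m$ with $c\not\equiv0$.

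Proposition 2.2 now applies to $P_0$ and to $P_1-\theta P_0$ for every real $\theta$. Two rank-one matrices with a rank-one difference share their column space or their row space. After a possible transposition,
$$P_0=uv^\top,\qquad P_1=u\tilde v^\top$$
over $\mathbb R(x)$. The determinants $\det[u(x_i)]$ and $\det[v(x_i)]$ have product $c$, so neither vanishes identically. Cancelling in (A.5) gives
$$\det[\tilde v(x_i)-\theta v(x_i)]_{i=1}^m=\det[v(x_i)]_{i=1}^m\prod_i(x_i-\theta).\tag{A.6}$$

Fix a real $\xi$ that is not a pole of $v$ or $\tilde v$. By (A.6), the values of $\tilde v-\xi v$ span $\mathbb R^m$. If its value at $\xi$ were nonzero, we could extend that value to a basis by $m-1$ further values. This contradicts (A.6) with $x_1=\theta=\xi$. Hence $\tilde v=xv$, and $P_1=xP_0$.

To avoid poles in the factors, multiply $P_0$ by the least common denominator of its entries. A polynomial matrix of rank one is a product of two polynomial vectors. Dividing one of them by that denominator gives $u$ and $v$ without poles on $\Omega$.

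Conversely, (2.1) gives, for a measure with $m$ atoms,
$$\chi_\mu(\theta)=\det[u(x_i)]\,\det[v(x_i)]\prod_it_i(x_i-\theta).$$
Each determinant is a nonzero rational function exactly when the corresponding components are linearly independent. This formula proves the remaining assertions. ∎

## Appendix B Proofs for Section 3

For a real vector $y$, let $\operatorname{var}(y)$ count its sign changes after the zeros are deleted. Let $\overline{\operatorname{var}}(y)$ be the largest number of sign changes obtainable by assigning signs to the zeros. We use the following theorem of Gantmacher and Krein [13, Chapter V].

*Suppose that all maximal minors of $X\in\mathbb R^{n\times m}$ are nonzero and have one sign. Every nonzero $y\in\operatorname{range}X$ has $\overline{\operatorname{var}}(y)\le m-1$. Every nonzero $y\in\ker X^\top$ has $\operatorname{var}(y)\ge m$.*

### B.1 Proof of Theorem 3.1

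Take $u,v$ from Theorem 2.1, and let $U,V$ have rows $u(\lambda_i)^\top$, $v(\lambda_i)^\top$. The increasing $m$-tuples in $\Omega$ form a connected set. Hence each of $U,V$ has nonzero maximal minors of one sign.

With $T_\theta=\operatorname{diag}(w_i(\lambda_i-\theta))$, the Cauchy–Binet formula gives
$$\chi_\mu(\theta)=\det(U^\top T_\theta V)=\pm\sum_{|S|=m}|\det U_S\det V_S|\prod_{i\in S}w_i(\lambda_i-\theta).\tag{B.1}$$
Thus $\chi_\mu$ has degree $m$ and no real root outside $(\lambda_1,\lambda_n)$.

*Reality.* Suppose that $\theta$ is a nonreal root. There is a nonzero $y$ in the complex range of $V$ such that $y'=T_\theta y$ satisfies $U^\top y'=0$. The vectors $y$ and $y'$ have the same support.

For a complex vector $y$, let $\Theta(y)$ be the sum of the angles, taken in $[0,\pi]$, between consecutive nonzero entries. Choose $\varphi$ uniformly in $[0,2\pi]$. Two nonzero numbers at angle $\delta$ have real parts of opposite signs, after multiplication by $e^{\mathrm i\varphi}$, with probability $\delta/\pi$. Consequently,
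$$\Theta(y)=\pi\,\mathbb E\operatorname{var}\bigl(\operatorname{Re}(e^{\mathrm i\varphi}y)\bigr).$$
Since $U$ and $V$ are real, the sign-variation theorem gives
$$\Theta(y)\le(m-1)\pi,\qquad\Theta(y')\ge m\pi .$$
The argument of $\lambda-\theta$ is monotone in real $\lambda$ and changes by less than $\pi$ on $[\lambda_1,\lambda_n]$. The triangle inequality for angles yields $\Theta(y')<\Theta(y)+\pi$, a contradiction.

*Simplicity.* Let $\theta_0$ be a root, and put $B=U^\top T_{\theta_0}V$. Take a nonzero real $\xi\in\ker B$, and put $y=V\xi$ and $y'=T_{\theta_0}y$. If $y'=0$, then $y$ has a single nonzero entry, so $\overline{\operatorname{var}}(y)=n-1\ge m$. This is impossible. Hence $y'\neq0$, and
$$m\le\operatorname{var}(y')\le\operatorname{var}(y)+1 .$$
It follows that $y_1\ne0$, since otherwise $\overline{\operatorname{var}}(y)\ge\operatorname{var}(y)+1\ge m$. The linear functional $\xi\mapsto y_1$ is therefore injective on $\ker B$, and $B$ has corank one.

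Write $\operatorname{adj}B=\xi\eta^\top$ with $\eta\neq0$. Replace $U$ by $U+\varepsilon y'\eta^\top$. This rank-one change turns $\chi_\mu$ into $\chi_\mu+\varepsilon\psi$, where
$$\psi(\theta_0)=\|\eta\|^2\|y'\|^2\neq0 .$$
For small real $\varepsilon$, the minors keep their signs. The reality argument used only these signs, so $\chi_\mu+\varepsilon\psi$ has only real roots.

If $\chi_\mu/\psi$ had a multiple zero at $\theta_0$, the equation $\chi_\mu/\psi=-\varepsilon$ would have nonreal solutions near $\theta_0$ for small $\varepsilon$ of a suitable sign. Hence $\theta_0$ is simple. ∎

### B.2 Proof of Corollary 3.2

Once (B.1) is available, we can follow the exchange argument of Yang and Yuan [8]. Here let $\lambda_1<\dots<\lambda_n$ list all distinct eigenvalues of $A$. Let $d_i^{(j)}$ be the norm of the $i$th spectral component of $g^{(j)}$, and normalize $\|g^{(0)}\|=1$.

By Theorem 3.1, each sweep multiplies each $d_i^{(j)}$ by at most $\kappa^m$. A nonterminal sweep with anchor weights $w_i=(d_i^{(\nu)})^2$ has multiplier
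$$\psi(\lambda)=\frac{\chi_\mu(\lambda)}{\chi_\mu(0)}=\sum_{|S|=m}p_S\prod_{i\in S}\Bigl(1-\frac\lambda{\lambda_i}\Bigr).$$
The probabilities $p_S$ are proportional to $|\det U_S\det V_S|\prod_{i\in S}w_i\lambda_i$.

Fix $r$ with $w_r>0$, put $\rho_0=(1-1/\kappa)^m$, and evaluate each product at $\lambda_r$.

- If $r\in S$, the product vanishes.
- If all indices in $S$ exceed $r$, it lies in $[0,\rho_0]$.
- Otherwise $S$ omits $r$ and contains some $i<r$. Comparison with $(S\setminus\{i\})\cup\{r\}$ bounds $p_S$ by a constant times $w_i/w_r$.

Thus, for a constant $C'$ depending only on the spectrum and the pencil,
$$|\psi(\lambda_r)|\le\rho_0+C'\sum_{i<r}w_i/w_r.\tag{B.2}$$

We prove $d_r^{(j)}\le C_r\rho^j$ by induction on $r$. Let $j\ge D$. If the sweep is terminal or $w_r=0$, then $d_r^{(j+1)}=0$. If the right side of (B.2) is at most $\rho$, then $d_r^{(j+1)}\le\rho\,d_r^{(j)}$.

In the remaining case, $w_r\le C'(\rho-\rho_0)^{-1}\sum_{i<r}w_i$. The induction hypothesis then gives
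$$d_r^{(j+1)}\le\kappa^{m(D+1)}d_r^{(\nu)}\le C''\rho^{j+1}.$$
Taking $C_r=\max\{C'',(\kappa^m/\rho)^D\}$ completes the induction. ∎

## Appendix C Proofs for Section 4

Let $\sigma_j$ denote the $j$th elementary symmetric function, and put $\langle p,q\rangle=\int pq\,d\mu$.

### C.1 Proof of Theorem 4.1

Let the pencil be windowed and exact. By Theorem 2.1, $P_1=xP_0$, so $\deg P_0\le2m-1$. Factor $P_0=uv^\top$ with polynomial vectors. Then $\deg u+\deg v\le2m-1$.

Linear independence forces both degrees to be at least $m-1$. Up to equivalence, therefore, $v=z$ and $u$ is a basis of a hyperplane in $\mathcal P_m$. Write this hyperplane as $\ker\ell_\omega$ with $\omega\in\mathbb R^{m+1}\setminus\{0\}$.

The system $z$ is Chebyshev. The system $u$ is Chebyshev exactly when
$$\ell_\omega\Bigl(\prod_{i=1}^m(1-x/x_i)\Bigr)=\sum_{j=0}^m\omega_j\,\sigma_j(1/x_1,\dots,1/x_m)\tag{C.1}$$
is nonzero for all distinct positive $x_i$. This holds if the nonzero $\omega_j$ have one sign.

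Conversely, $\sigma_j$ dominates all the other elementary symmetric functions when $j$ of its arguments are very large and the rest are very small. If $\omega$ has both signs, then (C.1) takes both signs on the connected set of increasing tuples, and so it vanishes somewhere. Normalization gives $\omega\in\mathcal S_m$. Sufficiency follows from Theorem 2.1.

If $\mu$ has more than $m$ atoms, then $H\succ0$, and (4.1) says that
$$\langle\pi_\omega,p\rangle=\ell_\omega(p),\qquad p\in\mathcal P_m.\tag{C.2}$$
Thus $\pi_\omega$ spans the orthogonal complement of $\ker\ell_\omega$ in $\mathcal P_m$.

A real number $\theta$ is a candidate exactly when $(x-\theta)p$ lies in this complement for some nonzero $p\in\mathcal P_{m-1}$. This is equivalent to $\pi_\omega(\theta)=0$. Theorem 3.1 supplies $m$ distinct candidates, so they are all the roots of $\pi_\omega$. Finally, (4.1) is injective in $\omega$, and distinct points of $\mathcal S_m$ are not proportional. ∎

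### C.2 Proof of Theorem 4.2

The roots $\theta_i$ of $\pi_\omega$ are positive. By (C.1) and (C.2),
$$0<\langle\pi_\omega,\pi_\omega\rangle=\pi_\omega(0)\sum_j\omega_j\sigma_j(1/\theta_1,\dots,1/\theta_m).$$
Hence $\pi_\omega(0)>0$.

The numbers $\theta_i^{\rm L}$ and $\theta_i^{\rm S}$ are the nodes of the $m$-point Gauss rules for $d\mu$ and $x\,d\mu$. These rules have positive weights $t_i^{\rm L}$, $t_i^{\rm S}$ and are exact on $\mathcal P_{2m-1}$. Put
$$q_i^{\rm L}=\prod_{l\ne i}(1-x/\theta_l^{\rm L}),\qquad q_i^{\rm S}=\prod_{l\ne i}(1-x/\theta_l^{\rm S}).$$
Each has sign $(-1)^{i-1}$ at its omitted node. Applying the two rules to (C.2) gives
$$t_i^{\rm L}\,\pi_\omega(\theta_i^{\rm L})\,q_i^{\rm L}(\theta_i^{\rm L})=\ell_\omega(q_i^{\rm L})\ge0,$$
$$t_i^{\rm S}\,\pi_\omega(\theta_i^{\rm S})\,q_i^{\rm S}(\theta_i^{\rm S})=\ell_\omega(xq_i^{\rm S})\le0 .$$
The signs follow from the alternating coefficients of $q_i^{\rm L}$ and $q_i^{\rm S}$. The first inequality is strict unless $\omega=\mathbf e_m$, and the second is strict unless $\omega=\mathbf e_0$.

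First take $\omega=\mathbf e_0$. Then $\pi_\omega$ has an odd number of roots in each interval $(\theta_i^{\rm L},\theta_{i+1}^{\rm L})$ and an even number in $(0,\theta_1^{\rm L})$. It has $m$ positive roots in total, so
$$\theta_1^{\rm L}<\theta_1^{\rm S}<\theta_2^{\rm L}<\dots<\theta_m^{\rm L}<\theta_m^{\rm S}.$$

For $\omega\notin\{\mathbf e_0,\mathbf e_m\}$, the two strict inequalities place a root in each $(\theta_i^{\rm L},\theta_i^{\rm S})$. This accounts for all the roots. Continuity along the edge from $\mathbf e_m$ to $\mathbf e_0$ gives equality in (4.2). ∎

## Appendix D Proofs for Section 5

Let $\pi=\prod_i(x-a_i)$ have distinct real roots. Equation (5.1) holds for some weights exactly when the functional $h-sc$ on $\mathcal P_{2m}$ annihilates $\pi\mathcal P_m$. Equivalently,
$$(H-sC)\pi=0.\tag{D.1}$$

### D.1 Proof of Theorem 5.1

*Statement 1 implies statement 2.* The generic Hankel determinant $\Delta_m=\det[h_{i+j}]_{i,j=0}^m$ is irreducible. We recall the induction, starting from $\Delta_{-1}=1$ and $\Delta_0=h_0$.

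Write $\Delta_m=h_{2m}\Delta_{m-1}+Q$, where $Q$ does not involve $h_{2m}$. The coefficient of $h_{2m-1}^2$ in $Q$ is $-\Delta_{m-2}$. The irreducible polynomial $\Delta_{m-1}$ does not involve $h_{2m-1}$ and has larger degree than this coefficient. It therefore does not divide $Q$, and $\Delta_m$ is irreducible.

The substitution $h\mapsto h-sc$ is an automorphism of the polynomial ring in $s$ and the data. Hence $\det(H-sC)$ is irreducible in that ring. Its degree in $s$ is at most $\operatorname{rank}C$, and equality holds when $H\succ0$. By Gauss's lemma, it is irreducible of degree $\operatorname{rank}C\ge1$ over the field of rational functions of the data.

If the selector is rational, (D.1) gives the rational root
$$s=\frac{\pi^\top H\pi}{\pi^\top C\pi}.$$
The denominator is nonzero because $s\,\pi^\top C\pi=\pi^\top H\pi>0$. Irreducibility now forces $\operatorname{rank}C=1$.

*Statement 2 implies statement 3.* A real Hankel matrix has rank one exactly when $c$ is proportional to $(0,\dots,0,1)$ or to $(1,\tau,\dots,\tau^{2m})$ for some real $\tau$. In the first case, the Gauss rule for $\mu$ solves (5.1), and $q=1$.

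In the second case, take measures with more than $m$ atoms, supported above $\max\{0,\tau\}$. Their moment vectors contain an open set. The Gauss rule for $(x-\tau)d\mu$ has nodes $a_i>\tau$ and positive weights $\tilde t_i$. Its nodes are the candidates of the pencil with $q=x-\tau$.

Set $t_i=\tilde t_i/(a_i-\tau)$. The functional $h-\sum_it_i\delta_{a_i}$ annihilates $(x-\tau)\mathcal P_{2m-1}$. It is therefore a multiple of evaluation at $\tau$, which is (5.1).

Statement 3 implies statement 1 because the coefficients of $\chi_\mu$ are polynomials in the data. ∎

### D.2 Proof of Proposition 5.2

Each $\pi_\omega$ has $m$ positive roots and $\pi_\omega(0)>0$. Thus $J\pi_\omega$ is entrywise positive. Taking the vertices in (4.1) shows that $JH^{-1}J$ is entrywise positive.

By hypothesis, $JCJ$ is nonnegative and nonzero. Every column of
$$G=(JH^{-1}J)(JCJ)$$
is therefore zero or strictly positive, and some column is positive.

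The nonzero eigenvalues of $G$ are those of the positive principal submatrix indexed by its nonzero columns. By Perron's theorem, the spectral radius $\varrho>0$ is a simple eigenvalue of $G$, with a nonnegative eigenvector $J\pi$. Put $s=1/\varrho$. Then
$$H\pi=sC\pi=J\bigl(s(JCJ)(J\pi)\bigr).$$
The vector in the outer parentheses is nonnegative and nonzero. Hence $\pi$ is a multiple of some $\pi_\omega$ with $\omega\in\mathcal S_m$. Theorem 4.2 places its roots $a_i$ in the required intervals, and (D.1) gives a solution of (5.1).

The matrix $G$ is similar to $H^{-1/2}CH^{-1/2}$, whose largest eigenvalue is therefore the simple eigenvalue $\varrho$. Thus $H-sC$ is positive semidefinite of rank $m$. On the other hand,
$$H-sC=\sum_{i=1}^mt_iy_iy_i^\top,\qquad y_i=(1,a_i,\dots,a_i^m)^\top,$$
and the $y_i$ are linearly independent. Every $t_i$ is consequently positive. ∎

### D.3 Proof of Corollary 5.3

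Suppose that the $\omega$-pencil represents a selector. By Theorem 5.1, $C$ has rank one. Its range is spanned by $\mathbf e_m$ or by $(1,\tau',\dots,\tau'^m)^\top$ for some real $\tau'$. Equations (4.1) and (D.1) give
$$J\omega=H\pi_\omega=sC\pi_\omega .$$
Hence $\omega=\mathbf e_m$ or $\omega_j\propto(-\tau')^j$, and nonnegativity requires $\tau'\le0$. The converse was shown in the proof of Theorem 5.1.

The vertices $\mathbf e_1,\dots,\mathbf e_{m-1}$ do not have this form. The selector that omits only $E_1$ has $c=(0,-1,0,\dots,0)$. It satisfies the hypothesis of Proposition 5.2 and has $\operatorname{rank}C=2$, so Theorem 5.1 excludes a pencil representation. ∎

## References

[1] J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988), 141–148.

[2] Y. Yuan, A new stepsize for the steepest descent method, *J. Comput. Math.* 24 (2006), 149–156.

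[3] Y. Huang, Y.-H. Dai and X.-W. Liu, Equipping the Barzilai–Borwein method with the two dimensional quadratic termination property, *SIAM J. Optim.* 31 (2021), 3068–3096.

[4] R. Fletcher, A limited memory steepest descent method, *Math. Program.* 135 (2012), 413–436.

[5] R. Gu and Q. Du, A modified limited memory steepest descent method motivated by an inexact super-linear convergence rate analysis, *IMA J. Numer. Anal.* 41 (2021), 247–270.

[6] Y.-H. Dai, Y. Huang and X.-W. Liu, A family of spectral gradient methods for optimization, *Comput. Optim. Appl.* 74 (2019), 43–65.

[7] G. Ferrandi, M. E. Hochstenbach and N. Krejić, A harmonic framework for stepsize selection in gradient methods, *Comput. Optim. Appl.* 85 (2023), 75–106.

[8] S. Yang and Y. Yuan, Global and unconditional $R$-linear convergence of rank-compressed weighted LMSD sweeps for strictly convex quadratics, arXiv:2609.12114 (2026).

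[9] Y. Zhou, R. Gu and Y. Yuan, Structured spectral step-sizes and rebound-aware ordering for gradient methods, arXiv:2606.25311 (2026).

[10] T. S. Motzkin and O. Taussky, Pairs of matrices with property L, *Trans. Amer. Math. Soc.* 73 (1952), 108–114.

[11] A. Beauville, Determinantal hypersurfaces, *Michigan Math. J.* 48 (2000), 39–64.

[12] A. Iserles and S. P. Nørsett, On the theory of biorthogonal polynomials, *Trans. Amer. Math. Soc.* 306 (1988), 455–474.

[13] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea, 2002.

[14] J. W. Milnor, On the total curvature of knots, *Ann. of Math.* 52 (1950), 248–257.

[15] C. C. Paige, B. N. Parlett and H. A. van der Vorst, Approximate solutions and eigenvalue bounds from Krylov subspaces, *Numer. Linear Algebra Appl.* 2 (1995), 115–133.
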